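\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\title{A Short Proof, and a Correction, for Exact Recovery\\ in Heterogeneous Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Jalali, Han, Dumitriu and Fazel (2015) says that a nuclear norm program recovers a heterogeneous stochastic block model exactly, under conditions that admit a few communities of size about $\sqrt{\log n}$. That statement is false as printed: one edge leaving a small community can defeat the program. We give one short, self-contained argument that repairs it in two ways. With the hypotheses unchanged, the semidefinite program of Peng and Wei achieves exact recovery. With the program unchanged, exact recovery holds under one further condition, which we show is necessary up to a constant factor. The argument rests on a matrix identity, a degree estimate and a norm bound, all proved here. We also prove the same authors' theorem on non-convex recovery in half a page, with better constants.
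\end{abstract}

\section{Introduction}

The communities of a network may differ greatly in size and in density. Jalali, Han, Dumitriu and Fazel \cite{JHDF} proposed that the two can be traded against each other, so that what matters for recovery is the size of a community times its excess edge probability. Their main result, Theorem~1 of \cite{JHDF}, makes this claim for a convex program and reaches communities of size $\sqrt{\log n}$.

The aim of this paper is a simple proof of that result. The printed statement cannot be proved, since it fails on a model with two communities (Example~\ref{ex:two}). We show that the fault lies in the choice of program: every model covered by the hypotheses is recovered by a standard semidefinite program. The same proof identifies, up to a constant, when the original program works.

\subsection{The Heterogeneous Stochastic Block Model and Exact Recovery}

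The nodes $1,\dots,n$ are divided into communities $V_1,\dots,V_r$ of sizes $n_1,\dots,n_r$. Pairs of distinct nodes are joined independently, with probability $p_k$ inside $V_k$ and probability $q<p_{\min}=\min_kp_k$ across communities. All parameters may depend on $n$. We observe the adjacency matrix $A$. Its diagonal entries may be any numbers in $[0,1]$, so conventions about loops do not matter. Exact recovery means finding the partition with high probability, that is, with probability $1-o(1)$. We write
\[
\delta_k=p_k-q,\qquad \delta=p_{\min}-q,\qquad \rho_k=n_k\delta_k,\qquad \sigma_k^2=n_kp_k(1-p_k).
\]
The number $\rho_k$ is the \emph{relative density} of \cite{JHDF}. The subscripts $\min$ and $\max$ denote extremes over $k$.

\subsection{Related Work}

\paragraph{Nuclear norm relaxations.}
The program and the analysis in \cite{JHDF} extend those of Chen and Xu \cite{CX}, who treat communities of equal size and density. The matrix $W$ in our proof is the subgradient used in those papers. Li, Chen and Xu \cite{LCX} survey certificates of this kind.

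\paragraph{Normalized relaxations.}
Peng and Wei \cite{PW} introduced their program for $k$-means. Yan, Sarkar and Cheng \cite{YSC} proved exact recovery with it for block models with unequal sizes, and Pirinen and Ames \cite{PA} did so for a close variant. Our matrix $\Gamma$ is the multiplier of the nonnegativity constraint in \cite{YSC}. Both guarantees require $n_{\min}\delta\gtrsim\log n$, which excludes the two examples below. Pirinen and Ames mention $\sqrt{\log n}$ as a possible improvement of their bound on community size.

\paragraph{Failure of relaxations.}
Amini and Levina \cite{AL} showed that relaxations close to that of \cite{CX} can fail when a probability across communities exceeds a probability inside one. Theorem~\ref{thm:fail} finds the same obstruction in the observed edges of a single node. Perturbing the planted solution to prove such a converse is also the method of \cite{HWX}. We know of no earlier report of the error in \cite{JHDF}.

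\subsection{This paper}

Theorems~\ref{thm:main}--\ref{thm:hard} correspond to the theorems with the same numbers in \cite{JHDF}.
\begin{itemize}
\item Theorem~\ref{thm:main} is the main result in its two repaired forms. Theorem~\ref{thm:many} is its companion for many small communities and has the same proof.
\item Theorem~\ref{thm:hard} implies the non-convex recovery theorem of \cite{JHDF} as printed.
\item Theorem~\ref{thm:fail} shows that the extra condition for the original program cannot be dropped.
\end{itemize}
We do not revisit the information-theoretic lower bounds or the counting algorithm of \cite{JHDF}.

The proof of Theorem~\ref{thm:main} is short for three reasons. First, a single identity, $A=qJ+\lambda W+B$, splits the objective into three terms, each maximized by the planted solution. This gives optimality and uniqueness for both programs, with no subdifferential calculus and no system of optimality conditions. Second, the entries of $B$ depend only on the degrees from a node to a community. Block sums are averages of these and need no estimate of their own. Third, the noise matrix is bounded in one piece, whereas \cite{JHDF} splits it into blocks for one theorem and uses a different bound for the other. Communities below size $\log n$ then cost only one observation: the hypotheses make $q$ so small that no outside node has twelve neighbors in such a community.

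\subsection{Examples}\label{sec:examples}

In both examples the conditions of \cite[Theorem 1]{JHDF} hold, the nuclear norm program \eqref{eq:nuc} fails with high probability, and the normalized program \eqref{eq:pw} succeeds with high probability. Appendix~\ref{app:ex} has the computations.

\begin{example}[two communities]\label{ex:two}
Let $n$ be a perfect square and take
\[
(n_1,p_1)=(\sqrt n,\tfrac12),\qquad (n_2,p_2)=(n-\sqrt n,\,n^{-2/3}),\qquad q=1/n .
\]
The conditions of Theorems 1 and 2 of \cite{JHDF} hold with a power of $n$ to spare, so no choice of constants saves either statement. With high probability some node of $V_2$ has a neighbor in $V_1$. Its edge density into $V_1$ is then at least $n^{-1/2}$, far above the density of $V_2$. The program gains by moving weight from $V_2\times V_2$ to the pairs joining this node to $V_1$.
\end{example}

\begin{example}[a community of size $\sqrt{\log n}$]\label{ex:tiny}
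This is Example 3 of \cite{JHDF}, with the sizes rounded. Take $n_1=\lceil a\sqrt{\log n}\,\rceil$ and $p_1=\frac12$. Divide the other nodes into communities with $\sqrt n\le n_k\le2\sqrt n$ and $p_k=b\log n/\sqrt n$, and let $q=\log n/n$. Here $a$ and $b$ are suitable constants. Thus a semidefinite program does recover a community of size of order $\sqrt{\log n}$ in this model, although \eqref{eq:nuc} does not.
\end{example}

\section{Main Results}

Let $\one_k$ be the indicator vector of $V_k$, let $\one$ be the all-ones vector, and put $J=\one\one^T$. The partition is encoded by either of the matrices
\[
Y^\star=\sum_k\one_k\one_k^T,\qquad P=\sum_k\frac{\one_k\one_k^T}{n_k}.
\]
We use $\norm\cdot$ for the spectral norm, $\norm\cdot_\star$ for its dual, the nuclear norm, and $\iprod XY=\sum_{i,j}X_{ij}Y_{ij}$. The degrees and observed densities are
\[
d_{il}=\sum_{j\in V_l}A_{ij},\qquad
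\hat p_k=\frac1{n_k^2}\sum_{i\in V_k}d_{ik},\qquad
\hat q=\max_l\max_{i\notin V_l}\frac{d_{il}}{n_l},
\]
with $\hat q=0$ if $r=1$.

\subsection{Convex Recovery}

The \emph{nuclear norm program} of \cite{JHDF} takes $\sum_kn_k^2$ as input:
\begin{equation}\label{eq:nuc}
\max\ \iprod AY\quad\text{subject to}\quad \norm Y_\star\le n,\quad \iprod JY=\sum_kn_k^2,\quad 0\le Y_{ij}\le1 .
\end{equation}
The \emph{normalized program} of \cite{PW} takes $r$ instead, and ranges over symmetric matrices:
\begin{equation}\label{eq:pw}
\max\ \iprod AX\quad\text{subject to}\quad X\succeq0,\quad \tr X=r,\quad X\one=\one,\quad X_{ij}\ge0 .
\end{equation}
The matrices $Y^\star$ and $P$ are feasible for \eqref{eq:nuc} and \eqref{eq:pw} respectively. The four hypotheses below are those of \cite[Theorem 1]{JHDF}, with the implicit constant written out.

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there is a constant $C$ with the following property. Suppose that
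\begin{align}
\rho_k^2&\ge C\sigma_k^2\log n_k\quad\text{for all }k,\tag{C1}\label{C1}\\
n_{\min}\delta^2&\ge C\,q(1-q)\log n_{\min},\tag{C2}\label{C2}\\
\rho_{\min}^2&\ge C\max\{\sigma_{\max}^2,\ nq(1-q),\ \log n\},\tag{C3}\label{C3}\\
\textstyle\sum_kn_k^{-\alpha}&=o(1).\tag{C4}\label{C4}
\end{align}
Then the following hold with high probability.
\begin{enumerate}
\item[(a)] $P$ is the unique solution of \eqref{eq:pw}.
\item[(b)] $Y^\star$ is the unique solution of \eqref{eq:nuc}, provided that $\hat q\le q+\delta/8$.
\item[(c)] The proviso in (b) is satisfied if \eqref{C2} is strengthened to
\begin{equation}
n_{\min}\delta^2\ge C\,p_{\min}(1-q)\log n_{\min}.\tag{C2$^+$}\label{C2p}
\end{equation}
\end{enumerate}
\end{theorem}

By (b) and (c), the statement in \cite{JHDF} becomes true once a single factor $q$ is changed to $p_{\min}$. In particular it is true as printed when $p_{\min}/q$ is bounded.

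\begin{theorem}\label{thm:many}
Theorem~\ref{thm:main} remains true, with an absolute constant $C$, after the following changes: replace $\log n_k$ and $\log n_{\min}$ by $\log n$, delete $\log n$ from \eqref{C3}, and replace \eqref{C4} by $n_{\min}\ge C\log n$.
\end{theorem}

\begin{remark}
The bound $n_{\min}\gtrsim\log n$ appears in the discussion of \cite[Theorem 2]{JHDF} but not in its statement. Some such bound is needed. Take $n/2$ communities of size two, with $p_k=1-n^{-1/2}$ and $q=n^{-3}$. The other conditions hold, yet about $\sqrt n$ nodes have no neighbors and cannot be paired up.
\end{remark}

\subsection{Exactly Recoverable Models}

In this subsection, as in \cite{JHDF}, we allow $n_0$ of the $n$ nodes to belong to no community. A pair containing such a node is an edge with probability $q$. We regard these nodes as singleton blocks of the true partition. The non-convex estimator of \cite{JHDF} maximizes the number of edges within blocks, over all partitions with the true block sizes.

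\begin{theorem}\label{thm:hard}
Let $n_{\min}\ge2$, $\eta>0$ and $\nu=\big(p_{\min}(1-p_{\min})+q(1-q)\big)/\delta$. If
\[
\rho_{\min}\ge4(3+\eta)\big(\tfrac13+\nu\big)\log n,
\]
then the true partition is the unique maximizer with probability at least $1-1/(n^\eta-1)$.
\end{theorem}

Theorem 3 of \cite{JHDF} has $17+\eta$ in place of $3+\eta$, and failure probability $5n^{2-\eta}(p_{\max}-q)/\delta$. It follows by applying Theorem~\ref{thm:hard} with $\eta+14$.

\subsection{When Does the Nuclear Norm Program Fail?}

\begin{theorem}\label{thm:fail}
For any graph with $\hat q>\min_k\hat p_k$, the matrix $Y^\star$ is not a solution of \eqref{eq:nuc}. Under the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:many}, $\min_k\hat p_k\le q+9\delta/8$ with high probability.
\end{theorem}

So under \eqref{C1}--\eqref{C4}, outside an event of vanishing probability, \eqref{eq:nuc} succeeds when $\hat q-q\le\delta/8$ and fails when $\hat q-q>9\delta/8$.

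\begin{remark}
The error in \cite{JHDF} is in Appendix A.1, in the bound on $\mu_{k'k''}$. Bernstein's inequality is applied there at a deviation of order $\sqrt{n_{k'}q(1-q)\log(n_{k'}n_{k''})}$, and its linear term is dropped. For the small community of Example~\ref{ex:two} this deviation tends to zero, so a single edge exceeds it.
\end{remark}

\section{Future Directions}

\paragraph{A sharp criterion.}
We have not tried to close the gap between $1/8$ and $9/8$. It is natural to ask whether both constants can be taken close to $1$ when $C$ is large.

\paragraph{The input to the program.}
Theorem~\ref{thm:main}(a) uses the number of communities. We leave open whether a single convex program that is given only $\sum_kn_k^2$ can succeed under \eqref{C1}--\eqref{C4}.

\begin{thebibliography}{LvHY18}

\bibitem[AL18]{AL} A.~A. Amini and E.~Levina. On semidefinite relaxations for the block model. \emph{Ann. Statist.} 46, 2018. arXiv:1406.5647.

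\bibitem[BvH16]{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016. arXiv:1408.6185.

\bibitem[CX16]{CX} Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.} 17, 2016. arXiv:1402.1267.

\bibitem[HWX16]{HWX} B.~Hajek, Y.~Wu and J.~Xu. Semidefinite programs for exact recovery of a hidden community. \emph{COLT}, 2016. arXiv:1602.06410.

\bibitem[JHDF15]{JHDF} A.~Jalali, Q.~Han, I.~Dumitriu and M.~Fazel. Relative density and exact recovery in heterogeneous stochastic block models. arXiv:1512.04937, 2015. All our references are to this text. A conference version is: Exploiting tradeoffs for exact recovery in heterogeneous stochastic block models, \emph{NIPS}, 2016.

\bibitem[LCX21]{LCX} X.~Li, Y.~Chen and J.~Xu. Convex relaxation methods for community detection. \emph{Statist. Sci.} 36, 2021. arXiv:1810.00315.

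\bibitem[LvHY18]{LvHY} R.~Lata{\l}a, R.~van Handel and P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214, 2018. arXiv:1711.00807.

\bibitem[PA19]{PA} A.~Pirinen and B.~Ames. Exact clustering of weighted graphs via semidefinite programming. \emph{J. Mach. Learn. Res.} 20, 2019. arXiv:1603.05296.

\bibitem[PW07]{PW} J.~Peng and Y.~Wei. Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18, 2007.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[YSC18]{YSC} B.~Yan, P.~Sarkar and X.~Cheng. Provable estimation of the number of blocks in block models. \emph{AISTATS}, 2018. arXiv:1705.08580.

\end{thebibliography}

\appendix

\section{Proofs for Convex Recovery}

We use Bernstein's inequality in the following form \cite{Ver}. If $S$ is a sum of independent centered variables with values in $[-1,1]$, and $\operatorname{Var}S\le v$, then
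\begin{equation}\label{eq:bern}
\prob(S\ge t)\le\exp\Big(-\frac{t^2}{2v+2t/3}\Big)\qquad(t>0).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Define the noise matrix and its row averages over communities by
\[
M=A-qJ-\sum_k\delta_k\one_k\one_k^T,\qquad m_{il}=\frac1{n_l}\sum_{j\in V_l}M_{ij}.
\]
Thus $m_{il}$ equals $d_{il}/n_l-p_l$ for $i\in V_l$, and $d_{il}/n_l-q$ otherwise. Given tolerances $0<\tau_l\le\delta_l$, consider the bounds
\begin{equation}\label{eq:deg}
|m_{il}|\le\delta_l/8\quad(i\in V_l),\qquad |m_{il}|\le\tau_l/8\quad(i\notin V_l),\qquad\text{for all }l.
\end{equation}
The two programs differ only in the tolerances they need. The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Suppose that $\norm M\le\lambda:=\rho_{\min}/8$ and that \eqref{eq:deg} holds. Then $P$ is the unique solution of \eqref{eq:pw}. If $\tau_l=\delta$ for all $l$, then $Y^\star$ is also the unique solution of \eqref{eq:nuc}.
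\end{lemma}

\begin{proof}
Put $Q=I-P$ and $W=P+QMQ/\lambda$. Since $P$ and $Q$ are complementary orthogonal projections, $\norm W\le1$. Expanding $QMQ$ gives
\[
A=qJ+\lambda W+B,\qquad B=\sum_k\delta_k\one_k\one_k^T-\lambda P+MP+PM-PMP .
\]
The functional $\iprod J\cdot$ is constant on each feasible set. The functional $\iprod W\cdot$ is at most the nuclear norm, which is at most $n=\iprod W{Y^\star}$ in \eqref{eq:nuc} and equals $r=\iprod WP$ in \eqref{eq:pw}. It therefore suffices to show that the planted matrix is the unique feasible maximizer of $\iprod B\cdot$.

For $i\in V_k$ and $j\in V_l$,
\begin{equation}\label{eq:B}
B_{ij}=(\delta_k-\lambda/n_k)\,1_{\{k=l\}}+m_{il}+m_{jk}-\bar m_{kl},
\end{equation}
where $\bar m_{kl}$ is the mean of $M$ over $V_k\times V_l$. This mean is the average of $m_{i'l}$ over $i'\in V_k$, and also the average of $m_{j'k}$ over $j'\in V_l$. As $\lambda/n_k\le\delta_k/8$, the bounds \eqref{eq:deg} give
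\begin{equation}\label{eq:sep}
B_{ij}\ge\tfrac12\delta_k\quad(k=l),\qquad B_{ij}\le\tfrac3{16}(\tau_k+\tau_l)\quad(k\ne l).
\end{equation}

\emph{Program \eqref{eq:nuc}.} If all $\tau_l=\delta$, then $B_{ij}-\frac7{16}\delta$ is positive where $Y^\star_{ij}=1$ and negative where $Y^\star_{ij}=0$. Every feasible $Y\ne Y^\star$ has entries in $[0,1]$ and the same sum as $Y^\star$, so
\[
\iprod B{Y^\star-Y}=\sum_{i,j}\big(B_{ij}-\tfrac7{16}\delta\big)(Y^\star_{ij}-Y_{ij})>0 .
\]

\emph{Program \eqref{eq:pw}.} Let $\Gamma_{ij}=\frac12(B_{ii}+B_{jj})-B_{ij}$. This vanishes inside communities by \eqref{eq:B}, and is positive across them by \eqref{eq:sep}. A feasible $X$ has unit row and column sums, so
\[
\iprod BX=\tr B-\iprod\Gamma X\le\tr B=\iprod BP .
\]
Equality forces $X$ to vanish across communities. Then $X\one_k=\one_k$ for all $k$, so $XP=PX=P$. Hence $X-P=QXQ$ is positive semidefinite with trace zero, and $X=P$.
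\end{proof}

We turn to the degrees. By \eqref{C4}, $n_{\min}\to\infty$, so we may assume $n_{\min}\ge3$. Put $K=768(\alpha+12)$.

\begin{lemma}\label{lem:deg}
Assume \eqref{C3} with $C\ge1$, and \eqref{C4}. Then \eqref{eq:deg} holds with high probability whenever
\begin{equation}\label{eq:tol}
n_l\tau_l^2\ge K(q+\tau_l)(1-q)\log n_l\qquad\text{for all }l .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $l$. Let $\tau=\delta_l$ if $i\in V_l$ and $\tau=\tau_l$ otherwise, and put $u=(q+\tau)(1-q)$. Since $x^2/(q+x)$ is increasing, $n_l\tau^2\ge Ku\log n_l$ in both cases. Also $u-\tau=q(1-q-\tau)\ge0$, so $n_l\tau\ge K$.

The variables $M_{ij}$ with $j\in V_l\setminus\{i\}$ are independent and centered, with variance at most $u$. A diagonal term, if present, has size at most $1\le n_l\tau/16$. Applying \eqref{eq:bern} to both tails with $t=n_l\tau/16$ gives
\begin{equation}\label{eq:tail}
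\prob\big(|m_{il}|>\tau/8\big)\le2\exp\Big(-\frac{n_l\tau^2}{768u}\Big)\le2n_l^{-\alpha-12}.
\end{equation}
Summed over the pairs with $i\in V_l$, this is $o(1)$ by \eqref{C4}. Summed over the pairs with $n_l\ge n^{1/4}$, it is at most $n^2\cdot2n^{-3}$.

There remain the pairs with $i\notin V_l$ and $n_l<n^{1/4}$. By \eqref{C3}, $nq(1-q)\le\rho_l^2\le n_l^2(1-q)$, so $n_lq\le n_l^3/n\le n^{-1/4}$. Therefore
\[
\prob(d_{il}\ge12)\le(n_lq)^{12}\le n^{-3}.
\]
With probability at least $1-1/n$, all these pairs satisfy $n_l|m_{il}|=|d_{il}-n_lq|\le12\le n_l\tau/8$.
\end{proof}

The last ingredient is a crude form of the norm bound of Bandeira and van Handel \cite{BvH}. Section~\ref{app:norm} includes a proof.

\begin{lemma}\label{lem:norm}
Let $Z$ be a symmetric $n\times n$ matrix with zero diagonal, where $n\ge3$. Suppose that its entries above the diagonal are independent, centered and in $[-1,1]$, and that $\sum_j\E Z_{ij}^2\le\sigma^2$ for all $i$. Then $\norm Z\le33\sqrt{\sigma^2+3\log n}$ with probability at least $1-1/n$.
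\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C=\max\{9K,600^2\}$. Apply Lemma~\ref{lem:norm} to the off-diagonal part of $M$, with $\sigma^2=\sigma_{\max}^2+nq(1-q)$. By \eqref{C3}, with high probability
\[
\norm M\le1+33\sqrt{5/C}\,\rho_{\min}\le75\rho_{\min}/\sqrt C\le\rho_{\min}/8 .
\]
By Lemma~\ref{lem:det}, only \eqref{eq:deg} remains to be checked. Since $x/\log x$ increases for $x\ge3$, conditions \eqref{C2} and \eqref{C2p} pass from $n_{\min}$ to every $n_l$.

(a) We have
\begin{equation}\label{eq:three}
p_l(1-q)\le p_l(1-q)+q(1-p_l)=p_l(1-p_l)+q(1-q)+\delta_l^2 .
\end{equation}
For large $n$, each of the last three terms is at most $n_l\delta_l^2/(C\log n_l)$. This follows from \eqref{C1}, from \eqref{C2} and from $n_{\min}\to\infty$, respectively. So \eqref{eq:tol} holds with $\tau_l=\delta_l$, and Lemma~\ref{lem:deg} applies.

(c) Condition \eqref{C2p}, even with $C/9$ in place of $C$, gives \eqref{eq:tol} with $\tau_l=\delta$. Lemma~\ref{lem:deg} then gives \eqref{eq:deg} with $\tau_l=\delta$, which includes $\hat q\le q+\delta/8$.

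(b) If $\delta\le8q$, then $p_{\min}\le9q$. So \eqref{C2} gives \eqref{C2p} with $C/9$, and the previous paragraph applies. If $\delta>8q$ and $\hat q\le q+\delta/8$, then for $i\notin V_l$,
\[
-\delta/8<-q\le m_{il}\le\hat q-q\le\delta/8 .
\]
The bounds for $i\in V_l$ were obtained in (a). In both cases \eqref{eq:deg} holds with $\tau_l=\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}

Use the constants above with $\alpha=1$. Each of the three terms in \eqref{eq:three} is now at most $n_l\delta_l^2/(C\log n)$. As $p_l(1-q)\ge\delta_l$, this gives $\rho_{\min}\ge\frac C3\log n$, which restores \eqref{C3}. Every use of \eqref{eq:tol} now comes with $\log n$ in place of $\log n_l$. So the probability in \eqref{eq:tail} is at most $2n^{-13}$ for every pair $(i,l)$, and a union bound gives \eqref{eq:deg} without \eqref{C4}. The rest of the proof is unchanged.\qed

\subsection{Proof of Lemma \ref{lem:norm}}\label{app:norm}

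We use the moment comparison of \cite{BvH}, with a skewed comparison variable as in \cite{LvHY}. Assume $\sigma>0$, since otherwise $Z=0$. Let $h=\lceil\log n\rceil$ and $d=\lceil\sigma^2\rceil+h$. Let $G$ be a symmetric $d\times d$ matrix with zero diagonal, whose entries above the diagonal are independent and equal $2$ or $-1$ with probabilities $\frac13$ and $\frac23$. These entries have mean zero, and all their higher moments are at least $1$.

Expand $\E\tr Z^{2h}$ and $\E\tr G^{2h}$ over closed walks of length $2h$. Group the walks by shape, that is, up to relabeling the vertices. A shape contributes only if it has no loop and uses each of its edges at least twice. It then has $v\le h+1$ vertices. For $Z$, bound $|\E Z_{ij}^s|$ by $\E Z_{ij}^2$ on a spanning tree of the shape, and by $1$ on the other edges. Summing out the labels one leaf at a time bounds the contribution by $n\sigma^{2(v-1)}$. For $G$, the contribution is at least $d(d-1)\cdots(d-v+1)\ge d\sigma^{2(v-1)}$. Hence
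\[
\E\norm Z^{2h}\le\E\tr Z^{2h}\le\frac nd\,\E\tr G^{2h}\le n\,\E\norm G^{2h}.
\]

The unit sphere has a $\frac14$-net of at most $9^d$ points, and $\norm G\le2\max|x^TGx|$ over this net \cite{Ver}. The independent terms of $x^TGx=\sum_{i<j}2x_ix_jG_{ij}$ lie in intervals whose squared lengths sum to at most $18$. Hoeffding's inequality gives $\prob(\norm G\ge t)\le2\cdot9^de^{-t^2/36}\le e^{3d-t^2/36}$. So $\norm G^2$ is stochastically dominated by $36(3d+\xi)$, with $\xi$ a standard exponential variable. Since $(\E\xi^h)^{1/h}\le h\le d$, we get $\E\norm G^{2h}\le(144d)^h$. By Markov's inequality,
\[
\prob\big(\norm Z\ge12e\sqrt d\,\big)\le ne^{-2h}\le1/n .
\]
Finally, $12e<33$ and $d\le\sigma^2+3\log n$.\qed

\section{Proofs for Recoverability and for Failure}

\subsection{Proof of Theorem \ref{thm:hard}}

As in \cite{CX,JHDF}, we combine Bernstein's inequality with a union bound. The simplification is in the count, which needs no matching between estimated and true communities.

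Let $\pi$ be a wrong partition with the true block sizes. It has $R=r+n_0$ blocks. In each $V_k$, choose a largest intersection with a block of $\pi$. Let $w_k$ be the number of other nodes of $V_k$, and put $w=\sum_kw_k$. Starting from the true partition, detach these $w$ nodes as singletons. The result refines $\pi$ and has $R+w$ blocks, so $\pi$ is obtained from it by exactly $w$ merges of two blocks. Hence $w\ge1$, and at most $n^w(n^2)^w=n^{3w}$ partitions have a given value of $w$.

Let $b_k$ be the number of pairs in $V_k$ that $\pi$ separates. Every node of $V_k$ is separated from at least $w_k$ others in $V_k$, so $b_k\ge n_kw_k/2$. Since the block sizes agree, $\pi$ joins exactly $\sum_kb_k$ pairs that the true partition separates. The score of the true partition minus that of $\pi$ is thus a sum $\Delta$ of independent signed Bernoulli variables, with
\[
\mu:=\E\Delta=\sum_kb_k\delta_k\ge\tfrac12\rho_{\min}w,\qquad
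\operatorname{Var}\Delta=\sum_kb_k\big(p_k(1-p_k)+q(1-q)\big)\le\nu\mu .
\]
The last inequality holds because $\frac{p(1-p)+q(1-q)}{p-q}=\frac{2q(1-q)}{p-q}+1-p-q$ decreases in $p$. By \eqref{eq:bern},
\[
\prob(\Delta\le0)\le\exp\Big(-\frac{\mu}{2\nu+2/3}\Big)\le n^{-(3+\eta)w}.
\]
The sum over all $\pi$ is at most $\sum_{w\ge1}n^{-\eta w}=1/(n^\eta-1)$.\qed

\subsection{Proof of Theorem \ref{thm:fail}}

Choose $k$, $l$ and $i\notin V_l$ with $d_{il}/n_l>\hat p_k$. Let $e_i$ be the $i$th coordinate vector. For small $t>0$, put
\[
Y=Y^\star+t\,(e_i\one_l^T+\one_le_i^T)-s\,\one_k\one_k^T,\qquad s=2tn_l/n_k^2 .
\]
The entries of $Y$ lie in $[0,1]$ and have the same sum as those of $Y^\star$. Let $c=1-s$ if $k=l$ and $c=1$ otherwise, and put $z=\one_l+(t/c)e_i$. Then
\[
c\,\one_l\one_l^T+t\,(e_i\one_l^T+\one_le_i^T)=c\,zz^T-(t^2/c)\,e_ie_i^T
\]
has nuclear norm at most $cn_l+2t^2/c$. Adding the other communities gives
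\[
\norm Y_\star\le n-sn_k+2t^2/c=n-2tn_l/n_k+O(t^2).
\]
So $Y$ is feasible for small $t$. It is strictly better than $Y^\star$, because
\[
\iprod A{Y-Y^\star}=2t\,(d_{il}-n_l\hat p_k)>0 .
\]

For the second claim, take $k$ with $p_k=p_{\min}$. The first bound in \eqref{eq:deg} holds with high probability. Averaging it over $V_k$ gives $\hat p_k\le p_{\min}+\delta/8=q+9\delta/8$.\qed

\section{Detailed Computations for the Examples}\label{app:ex}

\paragraph{Failure of \eqref{eq:nuc}.}
Both examples satisfy
\[
n_1(n-n_1)q\to\infty,\qquad n_1(p_2+1/n_2)\to0 .
\]
By the first limit, some edge leaves $V_1$ with high probability, and then $\hat q\ge1/n_1$. Since $\E\hat p_2\le p_2+1/n_2$, the second limit and Markov's inequality give $\hat p_2<1/n_1$ with high probability. So Theorem~\ref{thm:fail} applies. It remains to check \eqref{C1}--\eqref{C4}, which also give the success of \eqref{eq:pw}.

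\paragraph{Example \ref{ex:two}:}
Here $\rho_1\sim\sqrt n/2$, $\sigma_1^2=\sqrt n/4$, $\rho_2\sim\sigma_2^2\sim n^{1/3}$ and $nq=1$. Therefore
\[
\min_k\frac{\rho_k^2}{\sigma_k^2}\sim n^{1/3},\qquad
\frac{n_{\min}\delta^2}{q(1-q)}\sim n^{1/6},\qquad
\frac{\rho_{\min}^2}{\max\{\sigma_{\max}^2,\,nq(1-q),\,\log n\}}\sim4n^{1/6}.
\]
Also $n_{\min}=\sqrt n$ and $r=2$. For any fixed $\alpha$ and $C$, the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:many} hold for large $n$.

\paragraph{Example \ref{ex:tiny}:}
Take $\alpha=2$, any $C\ge1$, $a=5C$ and $b=2C$. Then $\sum_kn_k^{-2}\le n_1^{-2}+n^{-1/2}$, which gives \eqref{C4}. We have $\rho_1^2/\sigma_1^2\sim n_1$ and $\rho_k^2/\sigma_k^2\ge(1-o(1))\,b\log n$ for $k\ge2$, which gives \eqref{C1}. Next, $\delta^2/q\sim b^2\log n$ gives \eqref{C2}. Finally, $\rho_{\min}^2\sim\frac{25}4C^2\log n$, while the maximum in \eqref{C3} is at most $2b\log n=4C\log n$ for large $n$. This gives \eqref{C3}.

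\end{document}
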